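\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\oT}{\overline{T}{}}
\newcommand{\uT}{\underline{T}{}}

\begin{document}

\title{The Continuous-Time Limits of Optimal Liquidation Problems with Short-Memory Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the continuous-time limits of discrete-time optimal execution problems in the multiplicative setting of Kato (2014). A trader sells one security whose log-price has bounded Lipschitz coefficients. Sales never raise the price and earn at most the pre-trade price. Subject to this and to a short-memory condition, market impact may be permanent, temporary or transient, random and non-convex. No relation between the models for different time steps is assumed. We show that the value functions converge along a subsequence, and that the possible limits are exactly the value functions of controlled subordinators with arbitrary, possibly unbounded, sets of L\'evy characteristics. We characterise right-continuity at the time origin. For memoryless markets we give a necessary and sufficient one-step condition for convergence to a right-continuous limit. For deterministic non-decreasing permanent impact, and utilities that may penalise unsold shares, the value functions converge if and only if the minimal total impact does. The limits then correspond one-to-one to pairs consisting of a convex function of the trading speed and a subadditive function of the block size, with matching slopes.
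\end{abstract}

\section{Introduction}

The optimal execution problem was formulated in discrete time in \cite{BL} and \cite{AC}. Many continuous-time models of market impact (MI) have been proposed since. In some the trader controls a speed, in others the times and sizes of blocks \cite{Junca} or the intensity of random fills \cite{BaLu}, and in others the trader faces a resilient order book \cite{OW}.

Kato \cite{Kato} observed that there was no standard framework, and argued that a continuous-time model should be derived as a limit of discrete-time ones. He did this for deterministic permanent MI functions whose derivatives are uniformly close to rescalings of the derivative of one convex function. The derivation was later extended to S-shaped functions (see \cite{KatoS} and the references therein), and in \cite{IK} to a convex function multiplied by noise satisfying moment and approximation conditions. Temporary MI was left out of these derivations (\cite[Remark 2]{Kato}, \cite[Remark 2.4]{IK}). Other limit theorems treat particular markets, such as limit orders of small size \cite{BaLu} and highly resilient block-shaped books \cite{KM}.

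Each of these results starts from a prescribed scaling. Here we ask which continuous-time models can arise at all, and exactly when they do. As in \cite{Kato}, we consider one security, sales only, and multiplicative MI.

Our main result (Theorem \ref{main}) concerns any sequence of such markets in which the initial state of the order book is asymptotically worthless. Along a subsequence, the value functions converge simultaneously for all non-decreasing utilities of polynomial growth and all bounded Lipschitz price coefficients. In the limit the trader chooses the characteristics of a subordinator, which describes volume, proceeds and impact, from a fixed set. Every set that allows waiting occurs. This is an analogue for optimal execution of Khintchine's description of the limits of triangular arrays. We also decide which limits are right-continuous at the time origin (Theorem \ref{origin}), and find the exact condition for memoryless markets to converge to such a limit (Theorem \ref{onestep}).

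For Kato's discrete-time model with arbitrary non-decreasing MI functions the answer is explicit (Theorem \ref{perm}). Every limit has an impact that is \emph{convex in the speed} of gradual sales and \emph{subadditive in the size} of blocks. The convexity assumed in \cite{Kato} is thus forced by the passage to the limit. Concave shapes, which are reported empirically \cite{ATHL}, can survive in the block component.

Representation and limit theorems for nonlinear L\'evy processes and convex semi-groups are given in \cite{HP}, \cite{NN}, \cite{HJLP} and \cite{BKN}. They impose uniform bounds on characteristics or generators, and their limits are continuous at time zero. Such bounds are not available here, and our limits may be discontinuous at time zero. We use instead a splitting estimate whose constant does not depend on the market (Proposition \ref{split}).

Several ideas are borrowed. Product formulae for control semi-groups go back to Nisio \cite{Nisio}. Smoothing a value function by averaging its translates is Krylov's method \cite{Krylov}. Our normalisation of unbounded controls corresponds to the time rescaling of \cite{KuMa}. Pairs of a convex and a subadditive function with matching slopes are known from functionals on measures \cite{BB} and limits of atomic chains \cite{BG}, and Lemma \ref{gamma} is a result of that type.

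Section \ref{model} defines the models. Section \ref{results} states the general theorems, and Section \ref{secperm} treats permanent impact. Examples are in Section \ref{examples} and remaining questions in Section \ref{concl}. Section \ref{appA} reduces the problem to a market without price fluctuations, and Section \ref{appB} contains the proofs of the theorems.

\section{The Model}\label{model}

Fix $\Phi_0>0$. The state $z=(w,\varphi,s)$ lies in $D=\R\times[0,\Phi_0]\times[0,\infty)$ and consists of cash, security holdings and price. When there is no trading, the price follows
\begin{equation}\label{sde}
dS_r=\hat\sigma(S_r)dB_r+\hat b(S_r)dr,
\end{equation}
where $B$ is a Brownian motion, $\hat\sigma(s)=s\sigma(\log s)$, $\hat b(s)=s\{b(\log s)+\sigma(\log s)^2/2\}$ and $\hat\sigma(0)=\hat b(0)=0$. The functions $b$ and $\sigma$ are always bounded and Lipschitz. Then $\hat b$ and $\hat\sigma$ are Lipschitz as well.

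Let $\C'$ be the set of continuous functions on $D$ that have polynomial growth in absolute value and are non-decreasing in $w$ and $s$. Let $\C$ consist of those that are also non-decreasing in $\varphi$, as in \cite{Kato}. The class $\C'$ allows a penalty for unsold shares.

We first describe the effect of an order. An \emph{outcome} is a triple $y=(\psi,p,\kappa)$. Here $\psi\in[0,\Phi_0]$ is the volume filled and $\kappa\in[0,1]$ is the relative fall in price. The number $p(x)$, $x\in[0,\Phi_0]$, is the proceeds of the first $x$ shares in units of the pre-trade price. We require that $p(0)=0$ and that $p$ is non-decreasing, $1$-Lipschitz and constant on $[\psi,\Phi_0]$. The outcome moves the state to
\[
z\circ y=\big(w+sp(\varphi),\ (\varphi-\psi)^+,\ (1-\kappa)s\big).
\]
In particular, a fill is cut off when the holdings run out. The set $Y$ of outcomes is compact in the uniform metric, and two successive outcomes act as a single one. We write $\pi=p(\Phi_0)\le\psi$ and $|y|=\psi+\kappa$.

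A \emph{discrete-time market} with step $1/n$ consists of a countable set $M_n$ of book states, a set of orders, and a probability law $Q_n(m,a)$ on $Y\times M_n$ for each state $m$ and order $a$. This is the joint law of the outcome and the next book state. One order, \emph{waiting}, always has outcome $0$. The market is \emph{memoryless} if $M_n$ has one element.

At each date $l/n$ the trader submits an order. Its result is generated from a uniform random variable $U_l$, and the price then follows (\ref{sde}) until the next date. The $U_l$ are independent of each other and of $B$. The order is a measurable function of $(B_r)_{r\le l/n}$ and $U_0,\dots,U_{l-1}$, taking countably many values. With $Z=(W,\varphi,S)$ denoting the state process, set
\[
V^n_t(m,z;u)=\sup\E\big[u(Z_{[nt]/n})\big],
\]
where the supremum is over strategies with $[nt]$ orders, started from $(m,z)$. This function solves the usual Bellman recursion; the countability requirements only avoid questions of measurability.

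The market with $b=\sigma=0$ is called \emph{frozen}. We write its value function as $T^{n,m}_tu(z)$, and put
\[
\oT^n_tu=\sup_mT^{n,m}_tu,\qquad \uT^n_tu=\inf_mT^{n,m}_tu.
\]
A sequence of markets has \emph{short memory} if
\begin{itemize}
\item[{[M]}] $\displaystyle\limsup_{n\to\infty}\big(\oT^n_tu(z)-\uT^n_{t+\varepsilon}u(z)\big)\le0$ for all $u\in\C$, $z\in D$ and $t,\varepsilon>0$.
\end{itemize}
This says that a favourable initial book is worth no more than a short extension of the deadline. It always holds for memoryless markets. Section \ref{exmem} gives other cases.

Next we define the continuous-time model. A \emph{mode} is a pair $\lambda=(\beta,\nu)$. The drift $\beta=(\beta_\psi,\beta_\pi,\beta_\kappa)\in[0,\infty)^3$ satisfies $\beta_\pi\le\beta_\psi$, and $\nu$ is a measure on $Y\setminus\{0\}$ with
\[
\|\lambda\|:=\beta_\psi+\beta_\kappa+\int|y|\,\nu(dy)<\infty .
\]
Its rate of proceeds is $\pi(\lambda)=\beta_\pi+\int\pi\,d\nu$. A \emph{control set} is any set $\Lambda$ of modes containing $0$.

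To each mode attach a Poisson random measure $N^\lambda$ with intensity $dr\,\nu(dy)$, independently of each other and of $B$. A strategy is a predictable process $(\lambda_r)_r$ with values in a finite subset of $\Lambda$. With $\beta$ the drift of $\lambda_r$, the state follows
\begin{equation}\label{dyn}
\begin{split}
dZ_r={}&\big(\beta_\pi S_r1_{\{\varphi_r>0\}},\ -\beta_\psi1_{\{\varphi_r>0\}},\ \hat b(S_r)-\beta_\kappa S_r\big)dr\\
&+\big(0,0,\hat\sigma(S_r)\big)dB_r+\int_Y(Z_{r-}\circ y-Z_{r-})\,N^{\lambda_r}(dr,dy).
\end{split}
\end{equation}
We set $V^\Lambda_t(z;u)=\sup\E[u(Z_t)]$, and write $T^\Lambda_tu(z)$ for its frozen version.

\begin{remark}
The model of \cite{Kato} has the modes $\beta=(\zeta,\zeta,g(\zeta))$, $\nu=0$, for $\zeta\ge0$. Temporary MI lowers $\beta_\pi$, while random fills and random MI enter through $\nu$. A block trade with outcome $y$ is represented by the modes $(0,j\delta_y)$, $j\in\mathbb N$, which deliver $y$ after an arbitrarily short wait.
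\end{remark}

\section{Main Results}\label{results}

We say that $V^n$ \emph{converges to $V$ on} $\C$ if, for all $b$, $\sigma$ and $u\in\C$,
\[
\sup_{m\in M_n}|V^n_t(m,z;u)-V_t(z;u)|\longrightarrow0
\]
locally uniformly in $(t,z)\in(0,1]\times D$. Convergence on $\C'$ is defined in the same way.

\begin{thm}\label{main}
\begin{itemize}
\item[\rm(i)] Every sequence of markets satisfying {\rm[M]} has a subsequence along which $V^n$ converges on $\C$ to $V^\Lambda$ for some control set $\Lambda$.
\item[\rm(ii)] For every control set $\Lambda$ there are memoryless markets for which $V^n$ converges on $\C$ to $V^\Lambda$.
\item[\rm(iii)] Under {\rm[M]}, the whole sequence converges on $\C$ if and only if $\oT^n_tu(z)$ converges for all $t\in(0,1]$, $z\in D$ and $u\in\C$.
\end{itemize}
\end{thm}

The proof is in Section \ref{pfmain}. Convergence on $\C$ implies [M] along the sequence concerned, so the assumption is necessary for the conclusion. Part (iii) shows that convergence is a property of the microstructure and does not depend on the price dynamics.

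We turn to the behaviour of the limits in time. Consider the condition
\begin{itemize}
\item[{[S]}] $\displaystyle\sup_{\lambda\in\Lambda}\big(\pi(\lambda)-\varepsilon\|\lambda\|\big)<\infty$ for every $\varepsilon>0$.
\end{itemize}

\begin{thm}\label{origin}
Let $\Lambda$ be a control set.
\begin{itemize}
\item[\rm(i)] For $u\in\C$, the function $V^\Lambda_t(z;u)$ is continuous on $(0,1]\times D$, and
\[
V^\Lambda_{t+r}(z;u)=V^\Lambda_t\big(z;V^\Lambda_r(\cdot\,;u)\big),\qquad t+r\le1.
\]
\item[\rm(ii)] As $t\downarrow0$, it converges locally uniformly to a function $Ju$ that does not depend on $b$ or $\sigma$.
\item[\rm(iii)] $Ju=u$ for all $u\in\C$ if and only if {\rm[S]} holds.
\end{itemize}
\end{thm}

This is proved in Section \ref{pforigin}. Condition [S] means that very intense trading earns little in relation to the shares and the price it uses up. For the model of \cite{Kato} it reduces to the condition $g'(\infty)=\infty$ found there.

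For right-continuous limits, convergence can be read off from a single trading step. Let $D_+=\{z\in D:\varphi>0,\ s>0\}$. Let $\mathcal D$ be the set of locally Lipschitz functions $u$ on $D$ that are $C^1$ on $\{s>0\}$ and satisfy $u-\varepsilon(\varphi+s)\in\C$ for some $\varepsilon>0$. For a memoryless market put
\[
H_nu(z)=n\sup_a\int_Y\big(u(z\circ y)-u(z)\big)\,Q_n(a)(dy).
\]

\begin{thm}\label{onestep}
For a sequence of memoryless markets the following are equivalent.
\begin{itemize}
\item[\rm(a)] $V^n$ converges on $\C$ to a limit $V$ with $\lim_{t\downarrow0}V_t(z;u)=u(z)$ for all $u\in\C$ and $z\in D$.
\item[\rm(b)] $H_nu(z)$ has a finite limit for all $u\in\mathcal D$ and $z\in D_+$.
\end{itemize}
In this case $\lim_nH_n$ and $V$ determine each other.
\end{thm}

The proof is in Section \ref{pfonestep}.

\section{Deterministic Permanent Impact}\label{secperm}

Let $g_n:[0,\Phi_0]\to[0,\infty]$ be any non-decreasing functions with $g_n(0)=0$. In this section an order is a size $\psi\in[0,\Phi_0]$, and its outcome is given by
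\begin{equation}\label{order}
p(x)=(x\wedge\psi)e^{-g_n(\psi)},\qquad\kappa=1-e^{-g_n(\psi)}.
\end{equation}
Reducing an oversized order to the remaining holdings can only raise cash and price. So for $u\in\C'$ this is the discrete-time problem of \cite[Appendix A]{Kato}, without the smoothness assumption and condition [A] imposed there. Define the \emph{minimal total impact}
\[
\Gamma_n(t,\varphi)=\inf\Big\{\sum_{l=1}^{[nt]}g_n(\psi_l):\ \psi_l\ge0,\ \sum_{l=1}^{[nt]}\psi_l=\varphi\Big\}.
\]

\begin{defn}
Let $g:[0,\infty)\to[0,\infty]$ and $G:[0,\Phi_0]\to[0,\infty]$ be non-decreasing and lower semicontinuous, with $g(0)=G(0)=0$. The pair $(g,G)$ is \emph{admissible} if $g$ is convex, $G$ is subadditive, and
\begin{equation}\label{slope}
\lim_{\zeta\to\infty}\frac{g(\zeta)}{\zeta}=\lim_{\psi\downarrow0}\frac{G(\psi)}{\psi}=:\alpha\in[0,\infty].
\end{equation}
\end{defn}

An admissible pair defines a continuous-time model. The trader sells at a predictable speed $\zeta_r\ge0$, with $\zeta_r$ and $g(\zeta_r)$ bounded. This acts as in (\ref{dyn}) with $\beta=(\zeta_r,\zeta_r,g(\zeta_r))$ and $\nu=0$. The trader may also choose finitely many deterministic dates in $[0,t)$ and sell blocks of adapted size at them. A block acts as in (\ref{order}) with $G$ in place of $g_n$. We denote the value function by $V^{g,G}$. By Jensen's inequality and subadditivity, the minimal total impact in this model is
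\[
\Gamma_{g,G}(t,\varphi)=\min_{0\le\psi\le\varphi}\Big\{G(\psi)+t\,g\Big(\frac{\varphi-\psi}{t}\Big)\Big\},\qquad t>0.
\]

\begin{thm}\label{perm}
\begin{itemize}
\item[\rm(i)] The following are equivalent, and always hold along a subsequence.
\begin{itemize}
\item[\rm(a)] $V^n$ converges on $\C'$.
\item[\rm(b)] For $b=\sigma=0$, $V^n_t(z;u)$ converges for all $t\in(0,1]$, $z\in D$, $u\in\C'$.
\item[\rm(c)] $\Gamma_n$ converges in $[0,\infty]$ almost everywhere on $(0,1)\times(0,\Phi_0)$.
\end{itemize}
\item[\rm(ii)] The limit in {\rm(a)} is $V^{g,G}$ for exactly one admissible pair. This pair is determined by $\lim_n\Gamma_n=\Gamma_{g,G}$ a.e.
\item[\rm(iii)] Every admissible pair occurs, for instance with
\[
g_n(\psi)=\min\{g(n\psi)/n,\ G(\psi)\}.
\]
\item[\rm(iv)] For $u\in\C'$, the limit $Ju(z)=\lim_{t\downarrow0}V^{g,G}_t(z;u)$ is the supremum of $u$ over the states reached from $z$ by finitely many blocks. Hence $Ju=u$ for all $u\in\C$ if and only if $G=\infty$ on $(0,\Phi_0]$.
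\item[\rm(v)] If $g$ is finite and $G(\psi)=\alpha\psi$ for $\psi>0$, then forbidding blocks does not change $V^{g,G}$.
\end{itemize}
\end{thm}

We prove this in Section \ref{pfperm}. Condition (\ref{slope}) reflects two substitutions: fast selling imitates a block, and many small blocks imitate gradual selling. Subadditivity gives $G(\psi)\le\alpha\psi$. By (v), the model of \cite{Kato} is therefore the extreme case in which blocks are as expensive as possible.

\section{Examples}\label{examples}

\subsection{Non-Convex Impact}

Let $g_0:[0,\infty)\to[0,\infty)$ be non-decreasing with $g_0(0)=0$, and let $g$ be its convex envelope. Suppose $|g_n(\psi)-g_0(n\psi)/n|\le\varepsilon_n\psi$ with $\varepsilon_n\to0$. Then $\Gamma_n(t,\varphi)\to tg(\varphi/t)$, by Jensen's inequality in one direction and by mixing two speeds in the other. The limit is Kato's model with MI function $g$. For convex $g_0$ this contains the convergence theorem of \cite{Kato}.

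Next take $g_n(\psi)=\min\{n\psi^2,\sqrt\psi\}$. The limit pair is $g(\zeta)=\zeta^2$, $G(\psi)=\sqrt\psi$. Although $g'(\infty)=\infty$, the value function is discontinuous at the time origin.

The pair cannot in general be found from pointwise limits. Let $g_n(\psi)=n^{-1/2}$ on $[n^{-3/4},n^{-1/2}]$ and $g_n(\psi)=n\psi^2$ elsewhere. Then $ng_n(\zeta/n)\to\zeta^2$, and $g_n(\psi)\to\infty$ for $\psi>0$. Yet the limit pair is
\[
g(\zeta)=\zeta^2\ \ (\zeta\le1/2),\qquad g(\zeta)=\zeta-1/4\ \ (\zeta\ge1/2),\qquad G(\psi)=\psi.
\]
Indeed, $g_n(\psi)\ge g(n\psi)/n$ gives $\Gamma_n(t,\varphi)\ge tg(\varphi/t)$. This bound is approached by selling at speed $(\varphi/t)\wedge(1/2)$ and disposing of the rest in $O(\sqrt n)$ orders of size $n^{-1/2}$.

\subsection{Concave Impact and Risk Aversion}

Risk aversion is mentioned in \cite[Section 6]{Kato} as a possible reason for gradual selling under concave MI. Suppose the $g_n$ are concave and converge a.e. Then $\Gamma_n(t,\varphi)=g_n(\varphi)$ for $t\ge1/n$, so $\Gamma_{g,G}(t,\cdot)=G$. Step 3 of Section \ref{pfperm} shows that all frozen operators of the limit equal $J$, and hence $JJ=J$.

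Let $u=U(w)\in\C$ with $U$ concave, and let $\hat b\le0$. The function $Ju$ has the form $U(w+sj(\varphi))$ with $j\ge0$, so its expectation does not increase under (\ref{sde}). After truncating $U$, Proposition \ref{split} gives $V_t^{g,G}\le Ju$. Selling quickly and then waiting gives the reverse inequality. Thus instantaneous selling attains the value in the limit, however risk-averse the trader is. For linear impact this is known from \cite{LL} and \cite{Kato}.

\subsection{Temporary and Uncertain Impact}

Let $g,\tilde g:[0,\infty)\to[0,\infty)$ be non-decreasing with $g(0)=0$, and let $L$ be any subordinator independent of $B$. Suppose an order of size $\zeta/n$ lowers the log-price by $g(\zeta)(L_{(l+1)/n}-L_{l/n})$ and is executed at $e^{-\tilde g(\zeta)}$ times the lowered price. We claim that the whole sequence converges on $\C$ to the model
\[
dW_r=\zeta_re^{-\tilde g(\zeta_r)}S_rdr,\qquad
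dX_r=\sigma(X_r)dB_r+b(X_r)dr-g(\zeta_r)dL_r,
\]
with $X=\log S$. Its control set $\Lambda$ has one mode $\lambda^\zeta$ for each $\zeta\ge0$.

In the frozen market, selling at speed $\zeta$ for time $1/n$ gives the same volume and final price as the order $\zeta/n$, and no smaller proceeds. Hence $T^n_t\le T^\Lambda_t$ on $\C$. Conversely, $n$ times the law of the outcome of this order converges to $\lambda^\zeta$ in the sense of Section \ref{prelim}, by the small-time behaviour of $L$. Proposition \ref{compare}, applied to finite sets of speeds, gives $\liminf_nT^n_tu\ge T^\Lambda_tu$. The claim follows from Proposition \ref{transfer}.

The proofs of these two propositions are unchanged if $(\zeta_r)$ ranges over all bounded predictable processes, so that class gives the same value. For $L_r=r$ we obtain the discrete-time derivation and the Bellman principle left open in \cite[Remark 2]{Kato}. For $\tilde g=0$ the limit is the model of \cite{IK}, here without convexity or moment conditions.

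\subsection{Order Books with Memory}\label{exmem}

Suppose that, while the trader waits, the expected number of steps needed to reach any book state from any other is $o(n)$, uniformly in the states. Then [M] holds, because the trader can wait for any desired state.

Condition [M] also covers transient MI with fast recovery. Take (\ref{order}) with rational sizes, and multiply the proceeds at date $l/n$ by
\[
\exp\Big(-\theta\Big(\sum_{j\le l}K_n\big((l-j)/n\big)\psi_j\Big)\Big),
\]
counting only the last $\Phi_0$ shares in the sum. Here $\theta\ge0$ is continuous and non-decreasing, $K_n\ge0$ is non-increasing, and $K_n(r)\to0$ for each $r>0$. The book state is the list of past orders, and the empty list is best. After a wait of length $\varepsilon$, old orders add at most $\Phi_0K_n(\varepsilon)$ to the sum. Since $e^{-\theta}$ is uniformly continuous, [M] follows.

\section{Concluding Remarks}\label{concl}

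For sales of one security with multiplicative short-memory impact, controlled subordinators form the complete class of continuous-time limits. Speed, singular, impulse and intensity control are all special cases.

Some questions remain. The control set in Theorem \ref{main} is not unique. We have complete invariants in the settings of Theorems \ref{onestep} and \ref{perm}, but no explicit one when random blocks are available. Our estimates also use that holdings and the impact factor only decrease. Allowing purchases would require a condition that excludes price manipulation \cite{HS}. Finally, we have not treated several securities, or MI that decays on the time scale of the horizon.

\section{Appendix A: Reduction to the Frozen Market}\label{appA}

In this section a \emph{market} is a discrete-time market or one of the continuous-time models above, and $\C^*$ stands for $\C$ or $\C'$. In continuous time there is one book state and every time is a trading date. We omit $n$ when it is fixed.

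The \emph{order noise} is the sequence $(U_l)$ or the family of Poisson measures. A strategy is \emph{blind} if it does not depend on $B$. Let $\mathcal R_t(m)$ be the set of laws of the combined outcome of blind strategies of duration $t$ started in $m$. Strategies are non-anticipating functions of $B$ and the independent order noise, so we have the following.
\begin{itemize}
\item[{[P1]}] Let $r<r'$ be trading dates. Given the whole path of $B$ and the order noise before $r$, the combined outcome between $r$ and $r'$ has a law in $\mathcal R_{r'-r}(m_r)$.
\item[{[P2]}] At a trading date the trader may start a blind strategy, selected on the basis of the past from a finite list for each book state.
\end{itemize}
In particular, $T^m_t$ has the form
\begin{equation}\label{trop}
Tu(z)=\sup_{\mu\in\mathcal R}\int_Yu(z\circ y)\,\mu(dy),\qquad\delta_0\in\mathcal R.
\end{equation}
We call any such $T$ a \emph{trading operator}. The compact sets
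\[
D_R=\{z\in D:\ w\ge-R,\ w+s\varphi\le R,\ s\le R\}
\]
exhaust $D$ and are invariant under all outcomes. Hence trading operators are order-preserving, non-expansive in the supremum norm on $D_R$, and satisfy $Tu\ge u$. They map $\C^*$ into itself. For fixed continuous $u$, the functions $Tu$ are equicontinuous on $D_R$ as $T$ varies, and they are uniformly Lipschitz there if $u$ is Lipschitz. The operators $\oT_t$ and $\uT_t$ inherit these properties and are non-decreasing in $t$.

Let $P_t$ be the semi-group of (\ref{sde}), acting on the variable $s$. It preserves $\C^*$ by the comparison theorem for one-dimensional SDEs.

Consider the filtration generated by $B$ and the \emph{entire} order noise. A \emph{schedule} is an adapted process $y_r=(\psi_r,p_r,\kappa_r)$ of cumulative outcomes: $y_0=0$, and for $r<r'$, $y_{r'}$ is $y_r$ followed by some outcome. Put $I_r=1-\kappa_r$ and $\Pi_r=p_r(\varphi)$. The associated state is given by $\varphi_r=(\varphi-\psi_r)^+$ and
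\begin{gather*}
S_r=I_r\mathcal E_r,\qquad W_t=w+\int_0^t\mathcal E_r\,d\Pi_r,\\
\mathcal E_r=se^{\xi_r},\qquad d\xi_r=\sigma(\log S_r)dB_r+b(\log S_r)dr,\qquad\xi_0=0,
\end{gather*}
where $\sigma(-\infty)=b(-\infty)=0$. For the schedule of a strategy this is the state process defined earlier.

We have $\E[\sup_{r\le1}\mathcal E_r^q]\le C_qs^q$ for all $q\ge1$, uniformly over schedules. Every $u\in\C^*$ is a locally uniform limit of bounded Lipschitz functions in $\C^*$ with a common polynomial bound: truncate the arguments and interpolate multilinearly on a grid. The corresponding value functions converge locally uniformly in $z$, uniformly over markets and $t\le1$. We may therefore assume that $u$ is bounded and Lipschitz when proving convergence.

Fix trading dates $0=t_0<\dots<t_k=t\le1$ with $\delta_j=t_j-t_{j-1}\le\delta$. In this section $C$ depends only on $b$, $\sigma$ and $\Phi_0$.

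\begin{lem}\label{path}
If two schedules agree at $t_0,\dots,t_k$, then
\[
\E\big[|W_t-W'_t|+|S_t-S'_t|\big]\le Cs\delta^{1/4}.
\]
If $b=\sigma=0$, the left side vanishes.
\end{lem}

\begin{proof}
The last assertion is clear, and we may assume $s>0$. Put $a_r=(I_r\wedge I'_r)^{1/2}$ and $\Xi_r=\int_0^ra\,d(\xi-\xi')$. Since $a$ is non-increasing, integration by parts gives
\[
a_r|\xi_r-\xi'_r|\le2\sup_{v\le r}|\Xi_v|.
\]
When $a_r>0$ we have $a_r^2|\log(I_r/I'_r)|\le|I_r-I'_r|$. As $\sigma$ is bounded and Lipschitz,
\[
a_r^2|\sigma(\log S_r)-\sigma(\log S'_r)|^2\le Ca_r^2|\xi_r-\xi'_r|^2+C|I_r-I'_r|,
\]
and the same holds for $b$. Moreover,
\[
\int_0^t|I_r-I'_r|\,dr\le\sum_j\delta_j(I_{t_{j-1}}-I_{t_j})\le\delta.
\]
The inequalities of Doob and Gronwall now give $\E[\sup_r\Xi_r^2]\le C\delta$. At the dates $t_j$ we have $|S-S'|\le(\mathcal E+\mathcal E')\,a\,|\xi-\xi'|$. Thus $\E[\max_j|S_{t_j}-S'_{t_j}|]\le Cs\delta^{1/2}$.

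The common increment of $\Pi$ and $\Pi'$ over the $j$th interval is at most $I_{t_{j-1}}(\varphi_{t_{j-1}}-\varphi_{t_j})$. Writing $\mathrm{osc}_j$ for the oscillation on that interval, we get
\[
|W_t-W'_t|\le\Phi_0\Big(\max_j|S_{t_j}-S'_{t_j}|+\max_j\mathrm{osc}_j\mathcal E+\max_j\mathrm{osc}_j\mathcal E'\Big).
\]
Finally, $\E[\max_j(\mathrm{osc}_j\mathcal E)^4]\le Cs^4\sum_j\delta_j^2\le Cs^4\delta$, and likewise for $\mathcal E'$.
\end{proof}

\begin{prop}\label{split}
In every market, if $u$ is bounded and $L$-Lipschitz, then
\begin{align*}
V_t(m,z;u)&\le P_{\delta_1}\oT_{\delta_1}\cdots P_{\delta_k}\oT_{\delta_k}u(z)+CLs\delta^{1/4},\\
V_t(m,z;u)&\ge\uT_{\delta_1}P_{\delta_1}\cdots\uT_{\delta_k}P_{\delta_k}u(z)-CLs\delta^{1/4}.
\end{align*}
If $b=\sigma=0$, the error terms can be omitted.
\end{prop}

\begin{proof}
Given a strategy, form the schedule in which the combined outcome of each interval takes effect at the end of that interval. Let $Z'$ be its state. By [P1] and the Markov property of (\ref{sde}),
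\[
\E[f(Z'_{t_j})]\le\E[P_{\delta_j}\oT_{\delta_j}f(Z'_{t_{j-1}})]
\]
for bounded continuous $f$. Iteration and Lemma \ref{path} give the upper bound.

For the lower bound put $f_k=u$ and $f_{j-1}=\uT_{\delta_j}P_{\delta_j}f_j$. Fix $\varepsilon>0$ and a compact set $K\subset D$. By uniform continuity we can partition $K$ into finitely many cells with the following property. For each $j$, each $m$ and each cell, one blind strategy is $\varepsilon$-optimal for $T^m_{\delta_j}P_{\delta_j}f_j$ throughout the cell.

We construct a strategy together with the state $Z'$ of the schedule in which each combined outcome takes effect just after the start of its interval. At $t_{j-1}$ the trader can compute $Z'_{t_{j-1}}$ from the past. She uses the blind strategy for its cell and the current book state, or waits if $Z'_{t_{j-1}}\notin K$. This is allowed by [P2]. The auxiliary schedule is adapted because the strategies used are blind. We obtain
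\[
\E[f_j(Z'_{t_j})]\ge\E[f_{j-1}(Z'_{t_{j-1}})]-\varepsilon-2\sup|u|\;\mathbb P(Z'_{t_{j-1}}\notin K).
\]
Sum over $j$ and apply Lemma \ref{path}. Then let $\varepsilon\to0$ and $K\uparrow D$, using the moment bound.
\end{proof}

In the frozen case the restriction $t\le1$ plays no role. So for trading dates $r,r'$,
\begin{equation}\label{dp}
\uT_r\uT_{r'}\le\uT_{r+r'}\le\oT_{r+r'}\le\oT_r\oT_{r'}.
\end{equation}
If there is only one book state, this is the semi-group property.

\begin{lem}\label{conti}
Let $(T_t)_{t>0}$ be trading operators, non-decreasing in $t$ on $\C^*$. Suppose that on $\C^*$ we have $T_rT_{r'}\le T_t$ when $r+r'<t$, and $T_rT_{r'}\ge T_t$ when $r+r'>t$. Then for $u\in\C^*$, $T_tu(z)$ is continuous on $(0,\infty)\times D$ and $T_rT_{r'}u=T_{r+r'}u$. Moreover, $T_tu$ converges locally uniformly to a function $Ju$ as $t\downarrow0$.
\end{lem}

\begin{proof}
The last assertion follows from monotonicity and equicontinuity. For $0<h<t$ we have on $D_R$
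\[
T_{t+h}u-T_{t-h/4}u\le T_{t-h}T_{3h}u-T_{t-h}T_{h/2}u\le\sup_{D_R}|T_{3h}u-T_{h/2}u|.
\]
The right side tends to zero with $h$. This gives continuity, and the semi-group property follows.
\end{proof}

\begin{prop}\label{transfer}
Let $V$ and $T$ belong to a continuous-time market. Suppose a sequence of discrete-time markets satisfies $\oT^n_tu\to T_tu$ and $\uT^n_tu\to T_tu$ pointwise, for all $t\in(0,1]$ and $u\in\C^*$. Then $V^n$ converges to $V$ on $\C^*$. For $u\in\C^*$ the limit is continuous on $(0,1]\times D$, lies in $\C^*$ for fixed $t$, and tends locally uniformly to $Ju=\lim_{t\downarrow0}T_tu$ as $t\downarrow0$.
\end{prop}

\begin{proof}
Let $u$ be bounded and $L$-Lipschitz. Take $(t_n,z_n)\to(t,z)$ in $(0,1]\times D$ and any book states $m_n$. Fix $k\ge2$, put $\delta=t/k$, and divide the $[nt_n]$ steps into $k$ almost equal groups.

By (\ref{dp}), Lemma \ref{conti} applies to $T$. With monotonicity and equicontinuity, it shows that the assumed convergence is locally uniform on $(0,1)\times D$. We can therefore pass to the limit in Proposition \ref{split}. Every cluster point of $V^n_{t_n}(m_n,z_n;u)$ lies in
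\begin{equation}\label{interval}
\big[(T_\delta P_\delta)^ku(z)-CLs\delta^{1/4},\ (P_\delta T_\delta)^ku(z)+CLs\delta^{1/4}\big],
\end{equation}
and so does $V_t(z;u)$.

We show that this interval shrinks to a point as $k\to\infty$. Suppose $L'\ge L$ and
\[
|f(w,\varphi,s)-f(w',\varphi,s')|\le L|w-w'|+L'(1+\varphi)|s-s'|.
\]
Then $T_\delta f$ satisfies the same bound, because $p(\varphi)+(\varphi-\psi)^+\le\varphi$. The function $P_\delta f$ satisfies it with $L'e^{C\delta}$ in place of $L'$. Thus $(T_\delta P_\delta)^ku$ is $CL$-Lipschitz in $s$, and applying $P_\delta$ changes it by at most $CLs\sqrt\delta$.

Also $|P_\delta u-u|\le CLs\sqrt\delta$. For $c\ge0$ we have $T_\delta(f+cs)\le T_\delta f+cs$ and $P_\delta(f+cs)\le P_\delta f+ce^{C\delta}s$. So $(P_\delta T_\delta)^ku$ and $(P_\delta T_\delta)^kP_\delta u$ differ by at most $CLs\sqrt\delta$. Since $(P_\delta T_\delta)^kP_\delta=P_\delta(T_\delta P_\delta)^k$, the length of (\ref{interval}) is at most $CLs\delta^{1/4}$.

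Hence $V^n_{t_n}(m_n,z_n;u)\to V_t(z;u)$. This implies locally uniform convergence and continuity of the limit. The remaining assertions follow from (\ref{interval}) and from Proposition \ref{split} with $k=1$.
\end{proof}

\section{Appendix B: Proofs}\label{appB}

\subsection{Preliminaries}\label{prelim}

Let $\F$ be the space of continuous functions $F$ on $Y$ such that
\[
F(y)=\ell_F\cdot(\psi,\pi,\kappa)+o(|y|),\qquad|y|\to0,
\]
for some $\ell_F\in\R^3$. Give it the norm $\sup_{y\ne0}|F(y)|/|y|$. The span of $\psi,\pi,\kappa$ and $C_c(Y\setminus\{0\})$ is dense, so $\F$ is separable. A mode acts on $\F$ by
\[
\lambda(F)=\beta\cdot\ell_F+\int F\,d\nu.
\]
This is a positive functional of norm $\|\lambda\|=\lambda(|\cdot|)$. Convergence of modes means pointwise convergence on $\F$.

Conversely, every positive linear functional $\lambda$ on $\F$ is a mode. Indeed, its restriction to $C_c(Y\setminus\{0\})$ defines a measure $\nu$ with $\int F\,d\nu\le\lambda(F)$ for $F\ge0$. The difference of the two sides is a positive functional that vanishes when $\ell_F=0$. So it equals $\beta\cdot\ell_F$ for some $\beta$, and positivity gives $0\le\beta_\pi\le\beta_\psi$ and $\beta_\kappa\ge0$.

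Let $u$ be locally Lipschitz on $D$ and $C^1$ on $\{s>0\}$. For $z\in D_+$ put $F_{u,z}(y)=u(z\circ y)-u(z)$. The map $z\mapsto F_{u,z}$ is continuous from $D_+$ to $\F$. In the frozen continuous-time model, Dynkin's formula states that
\[
u(Z_r)-\int_0^r\lambda_v(F_{u,Z_v})\,dv
\]
is a martingale until $Z$ leaves a given compact subset of $D_+$. For a constant mode $\lambda$ it yields
\begin{equation}\label{gen}
\lim_{h\downarrow0}h^{-1}\big(\E[u(Z_h)]-u(z)\big)=\lambda(F_{u,z}),
\end{equation}
since the motion after leaving a neighbourhood of $z$ contributes $O(h^2)$.

With a memoryless market we associate the control set $\Lambda_n$ of all modes $(0,nQ_n(a)|_{Y\setminus\{0\}})$. For any control set define the normalised Hamiltonian
\[
\hat H_\Lambda(F,c)=\sup_{\lambda\in\Lambda}\frac{\lambda(F)-c}{1+\|\lambda\|},\qquad(F,c)\in\F\times\R.
\]
These functions are $1$-Lipschitz. Their pointwise convergence is therefore metrisable, and uniform on compact sets.

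\begin{lem}\label{compact}
{\rm(i)} Every sequence of control sets $\Lambda_n$ has a subsequence with $\hat H_{\Lambda_n}\to\hat H_\Lambda$ for some control set $\Lambda$.

{\rm(ii)} For every control set $\Lambda$ there are memoryless markets with $\hat H_{\Lambda_n}\to\hat H_\Lambda$.
\end{lem}

\begin{proof}
(i) Pass to a subsequence with a pointwise limit $\hat H$. Let $K$ be the set of weak$^*$ cluster points $(\lambda,\theta)$ of sequences $(\lambda_n,1)/(1+\|\lambda_n\|)$ with $\lambda_n\in\Lambda_n$. By weak$^*$ compactness,
\[
\hat H(F,c)=\max_{(\lambda,\theta)\in K}\big(\lambda(F)-\theta c\big).
\]
Each such $\lambda$ is a mode, $\|\lambda\|+\theta=1$, and $(0,1)\in K$. Set
\[
\Lambda=\{\lambda/\theta:(\lambda,\theta)\in K,\ \theta>0\}\cup\{j\lambda:(\lambda,0)\in K,\ j\in\mathbb N\}.
\]
Normalising a mode of the first kind returns $(\lambda,\theta)$. Normalising $j\lambda$ gives a convex combination of $(\lambda,0)$ and $(0,1)$, which tends to $(\lambda,0)$ as $j\to\infty$. Hence $\hat H_\Lambda=\hat H$.

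(ii) By separability, a countable subset $\{\lambda^1=0,\lambda^2,\dots\}$ of $\Lambda$ has the same normalised Hamiltonian. Given $\lambda=(\beta,\nu)$ and large $n$, define an order as follows. Take the measure $n^{-1}\nu$ on $\{|y|>n^{-1/2}\}$, whose mass is at most $\|\lambda\|n^{-1/2}$. Put the remaining mass at an outcome with $(\psi,\pi,\kappa)=\beta/n$. The associated modes converge to $\lambda$. Let the $n$th market offer the orders built from $\lambda^1,\dots,\lambda^{i_n}$, where $i_n\to\infty$ sufficiently slowly.
\end{proof}

\subsection{Convergence of Frozen Memoryless Markets}

\begin{prop}\label{compare}
If memoryless markets satisfy $\hat H_{\Lambda_n}\to\hat H_\Lambda$, then $T^n_tu\to T^\Lambda_tu$ pointwise for all $t>0$ and $u\in\C$.
\end{prop}

\begin{proof}
Let $u\in\C$ be bounded and $L$-Lipschitz. Fix $t$, $R$ and $\eta\in(0,1/2]$. Let $(T,T')$ be either $(T^n,T^\Lambda)$ or $(T^\Lambda,T^n)$. We show that for large $n$
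\begin{equation}\label{goal}
T_tu\le T'_{t+\eta^2}u+C\eta\quad\text{on }D_R,
\end{equation}
with $C$ independent of $n$ and $\eta$ and locally bounded in $t$. The assertion then follows from the continuity of $T^\Lambda_tu$ in $t$.

\emph{Step 1.} We construct a smooth supersolution for $T'$. Put $v(r,z)=T'_ru(z)$. For $a\in[0,\eta^2]^4$ let
\[
\tau_az=\big(e^{a_3}w+a_1,\ (\varphi-a_2)^+,\ e^{a_3}s\big).
\]
Take a smooth probability density $\rho$ supported in $[0,\eta^2]^4$, and set
\[
f(r,z)=\int v(r+a_0,\tau_az)\rho(a)\,da+4LR\eta\,\varphi.
\]
On $\{s>0\}$, a change of variables moves the dependence of the integral on $(r,z)$ into $\rho$. So $f$ is smooth there, with derivatives bounded on compact sets uniformly in $n$. It is also Lipschitz in $z$ on $D_R$, uniformly in $n$, and non-decreasing in all variables.

Let $O=D_R\cap\{\varphi\ge\eta,\ s\ge\eta\}$, and take $z\in O$ and $y\in Y$. The points $\tau_a(z\circ y)$ and $(\tau_az)\circ y$ differ only in the cash coordinate, by
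\[
e^{a_3}s\big(p(\varphi)-p(\varphi-a_2)\big)\le2R\eta^2\,1_{\{\psi>\varphi-\eta^2\}}\le4R\eta\,(\psi\wedge\varphi).
\]
The holdings fall by $\psi\wedge\varphi$, and $v$ is $L$-Lipschitz in $w$. Therefore
\[
f(r,z\circ y)\le\int v\big(r+a_0,(\tau_az)\circ y\big)\rho(a)\,da+4LR\eta\,\varphi.
\]
Integrating in $y$ and using (\ref{dp}), we get
\[
T'_hf(r,\cdot)\le f(r+h,\cdot)\quad\text{on }O,
\]
for $h=1/n$ in discrete time and all $h>0$ in continuous time. Write $F_{r,z}=F_{f(r,\cdot),z}$. By Taylor's formula in $r$ in the first case, and by (\ref{gen}) in the second,
\begin{equation}\label{super}
\lambda(F_{r,z})\le\partial_rf(r,z)+C_\eta/n\quad\text{on }[0,t]\times O
\end{equation}
for every mode $\lambda$ of $T'$. The last term is absent in continuous time.

\emph{Step 2.} We pass from $T'$ to $T$. As $n$ and $(r,z)\in[0,t]\times O$ vary, the functions $F_{r,z}$ are equicontinuous on $Y$. Their linear parts are bounded and their remainders are at most $C_\eta|y|^2$. The Arzel\`a--Ascoli theorem, applied to the remainders divided by $|y|$, shows that they form a relatively compact subset of $\F$. So (\ref{super}) and the hypothesis give
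\[
\lambda(F_{r,z})-\partial_rf(r,z)\le o(1)(1+\|\lambda\|)
\]
for every mode $\lambda$ of $T$, uniformly on $[0,t]\times O$.

Put $\tilde f=f+\eta(r+\varphi+s)$. On $O$ we have $\psi\wedge\varphi+s\kappa\ge\eta|y|/(1+\Phi_0)$. Thus for large $n$ and every mode $\lambda$ of $T$,
\begin{equation}\label{strict}
\lambda\big(F_{\tilde f(r,\cdot),z}\big)-\partial_r\tilde f(r,z)\le-\frac{\eta^2}{2(1+\Phi_0)}\quad\text{on }[0,t]\times O.
\end{equation}

\emph{Step 3.} Take any frozen strategy for $T$, started at $z\in D_R$. In discrete time replace $t$ by $[nt]/n$. Let $\tau$ be the first exit time from $O$, capped at $t$. Then $\tilde f(t-r\wedge\tau,Z_{r\wedge\tau})$ is a supermartingale. In continuous time this follows from (\ref{strict}) by Dynkin's formula. In discrete time the negative constant in (\ref{strict}) absorbs the Taylor error $C_\eta/n$.

If $\tau<t$, the proceeds after $\tau$ are at most $S_\tau\varphi_\tau\le(R+\Phi_0)\eta$, while holdings and price can only fall. Hence $u(Z_t)\le u(Z_\tau)+C\eta$. Also $\tilde f\ge u-C\eta$ on $D_R$, because $v\ge u$. Consequently
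\[
\E[u(Z_t)]\le\tilde f(t,z)+C\eta\le v(t+\eta^2,z)+C\eta,
\]
with $C$ changing between the inequalities. This proves (\ref{goal}).
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

Part (ii), and part (i) for memoryless markets, follow from Lemma \ref{compact} and Propositions \ref{compare} and \ref{transfer}.

Now assume only [M]. Apply Helly's selection theorem to $t\mapsto\oT^n_tu(z)$, for $u$ and $z$ in countable dense subsets of $\C$ and $D$. By equicontinuity and non-expansiveness we get a subsequence along which $\oT^n_tu$ converges locally uniformly for all $t>0$ and $u\in\C$. The limit $T_tu$ has the form (\ref{trop}). Indeed, we can take for $\mathcal R$ the set $\mathcal R_t$ of weak cluster points of sequences $\mu_n\in\bigcup_m\mathcal R^n_t(m)$.

If $r+r'>t$, then (\ref{dp}) gives $\oT^n_t\le\oT^n_r\oT^n_{r'}$ for large $n$. Hence $T_t\le T_rT_{r'}$ on $\C$. If $r+r'+2\varepsilon<t$, it gives $\oT^n_t\ge\uT^n_{r+\varepsilon}\uT^n_{r'+\varepsilon}$. By equicontinuity, [M] holds uniformly on $D_R$. Applying it to $u$ and then to $T_{r'}u$, we get $T_t\ge T_rT_{r'}$ on $\C$. So by Lemma \ref{conti}, $T$ is a semi-group on $\C$, continuous for $t>0$. Using [M] once more, we see that $\uT^n_tu\to T_tu$ as well.

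Consider the memoryless market with step $1/k$ whose orders have the laws in $\mathcal R_{1/k}$. Its frozen value function is
\[
(T_{1/k})^{[kt]}u=T_{[kt]/k}u,
\]
which tends to $T_tu$ as $k\to\infty$. By the memoryless case, a subsequence tends to $T^\Lambda_tu$ for some control set $\Lambda$. Thus $T=T^\Lambda$ on $\C$, and Proposition \ref{transfer} proves (i).

In (iii) necessity is obvious. If $\oT^n_tu$ converges, all the subsequential limits $T^\Lambda_t$ found above agree for $t\le1$. Proposition \ref{transfer} then applies to the whole sequence. \qed

\subsection{Proof of Theorem \ref{origin}}\label{pforigin}

Take the markets of Theorem \ref{main}(ii). Proposition \ref{transfer} gives continuity and (ii). The semi-group property follows by letting $n\to\infty$ in the discrete Bellman equation, using locally uniform convergence and the uniform moment bounds.

For (iii) we may work in the frozen model. Assume [S], so that $\pi(\lambda)\le C_\varepsilon+\varepsilon\|\lambda\|$ on $\Lambda$. The volume filled until the holdings run out is at most $2\Phi_0$, counting the last fill in full. The total fall in price is at most $s$. Taking compensators, we obtain for every strategy
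\begin{equation}\label{small}
\E[W_t-w]\le\E\int_0^tS_r1_{\{\varphi_r>0\}}\pi(\lambda_r)\,dr\le s\big(C_\varepsilon t+\varepsilon(2\Phi_0+1)\big).
\end{equation}
Since $u(Z_t)\le u(W_t,\varphi,s)$ for $u\in\C$, it follows that $Ju=u$.

If [S] fails, there are $c>0$ and modes $\lambda\in\Lambda$ with $\pi(\lambda)\ge c\|\lambda\|$ and $\|\lambda\|$ arbitrarily large. Run such a mode from $(0,\Phi_0,1)$ for the time $a/\|\lambda\|$. Put $x_r=1-\varphi_r/\Phi_0$. Since
\[
p(\varphi_r)\ge\pi-(\psi-\varphi_r)^+\ge\pi-x_r\psi,
\]
the compensator of $W$ grows at rate at least $(c-x_r-(1-S_r))\|\lambda\|$. Also $\E[x_r+1-S_r]\le a(1+1/\Phi_0)$. For a small fixed $a>0$, the expected proceeds are therefore at least $ac/2$. Thus $Ju\ne u$ for $u=w$. \qed

\subsection{Proof of Theorem \ref{onestep}}\label{pfonestep}

Let $u\in\mathcal D$, $z\in D_+$ and $F=F_{u,z}$. Put $H_\Lambda u(z)=\sup_{\lambda\in\Lambda}\lambda(F)$, so that $H_n=H_{\Lambda_n}$. By the definition of $\mathcal D$, $F(y)\le C\pi-2c|y|$ for some $C,c>0$. Under [S] this gives
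\begin{equation}\label{coercive}
\lambda(F)\le C'-c\|\lambda\|,\qquad\lambda\in\Lambda.
\end{equation}

\emph{Step 1.} Suppose $\hat H_{\Lambda_n}\to\hat H_\Lambda$. We have $H_\Lambda u(z)>x$ if and only if $\hat H_\Lambda(F,x)>0$. Hence $\liminf_nH_nu(z)\ge H_\Lambda u(z)$. Under [S], (\ref{coercive}) shows that $H_\Lambda u(z)$ is finite and that $\hat H_\Lambda(F,x)<0$ for $x>H_\Lambda u(z)$. So in this case $H_nu(z)\to H_\Lambda u(z)$.

\emph{Step 2.} We show that under [S],
\[
H_\Lambda u(z)=\lim_{t\downarrow0}t^{-1}\big(T^\Lambda_tu(z)-u(z)\big).
\]
The lower limit is at least $H_\Lambda u(z)$ by (\ref{gen}). Fix $\varepsilon>0$. By (\ref{coercive}) and the continuity of $z'\mapsto F_{u,z'}$, there are $c'>0$ and a compact neighbourhood $O\subset D_+$ of $z$ such that
\[
\lambda(F_{u,z'})\le H_\Lambda u(z)+\varepsilon-c'\|\lambda\|,\qquad\lambda\in\Lambda,\ z'\in O.
\]
For a given strategy let $\tau$ be the exit time from $O$, and put $A=\E\int_0^{t\wedge\tau}\|\lambda_r\|dr$. Then $\mathbb P(\tau\le t)\le CA$ by Markov's inequality. The estimate (\ref{small}) also holds conditionally from time $\tau$ on. So the conditional expected gain in utility after $\tau$ is at most $o(1)$ as $t\downarrow0$, uniformly over strategies. Since $H_\Lambda u(z)\ge0$, Dynkin's formula gives
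\[
\E[u(Z_t)]-u(z)\le(H_\Lambda u(z)+\varepsilon)t-c'A+o(1)A.
\]
This bounds the upper limit.

\emph{Step 3.} Suppose $H_\Lambda=H_{\Lambda'}$ on $\mathcal D\times D_+$. Follow the proof of Proposition \ref{compare} with $(T,T')=(T^\Lambda,T^{\Lambda'})$. We have $\tilde f(r,\cdot)\in\mathcal D$, so (\ref{super}) gives $H_\Lambda\tilde f=H_{\Lambda'}\tilde f\le\partial_r\tilde f$. In continuous time this suffices for the last step of that proof. Hence $T^\Lambda\le T^{\Lambda'}$ on $\C$, and equality holds by symmetry.

\emph{Step 4.} By Lemma \ref{compact}, every subsequence has a further one with $\hat H_{\Lambda_n}\to\hat H_\Lambda$ for some $\Lambda$. Along it $V^n$ converges to $V^\Lambda$.

Under (a), $\Lambda$ satisfies [S] by Theorem \ref{origin}. Steps 1 and 2 show that $H_nu(z)$ tends to a finite number determined by $V$. This proves (b).

Under (b), $H_\Lambda$ is finite by Step 1. Taking $u=w+\varepsilon(\varphi+s)$ and $z=(0,\Phi_0,1)$ gives [S]. So $H_\Lambda=\lim_nH_n$, and by Step 3 this determines $T^\Lambda$. Now (a) follows from Proposition \ref{transfer} and Theorem \ref{origin}. \qed

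\subsection{Proof of Theorem \ref{perm}}\label{pfperm}

Regard $\Gamma_n$ as a function of $v=(t,\varphi)\in[0,\infty)\times[0,\Phi_0]$, with $\inf\emptyset=\infty$. It \emph{epi-converges} to $\Gamma$ if two conditions hold for every $v$. First, $\liminf_n\Gamma_n(v_n)\ge\Gamma(v)$ whenever $v_n\to v$. Second, there is a \emph{recovery sequence} $v_n\to v$ with $\Gamma_n(v_n)\to\Gamma(v)$. On a separable metric space, every sequence of extended-real functions has an epi-convergent subsequence, and the limit is lower semicontinuous \cite[Chapters 6 and 8]{DM}.

\begin{lem}\label{gamma}
If $\Gamma_n$ epi-converges to $\Gamma$, there is an admissible pair with $\Gamma(0,\cdot)=G$ and $\Gamma=\Gamma_{g,G}$ for $t>0$.
\end{lem}

\begin{proof}
The function $\Gamma$ vanishes at $\varphi=0$. It is non-increasing in $t$, non-decreasing in $\varphi$ and subadditive in $v$, because the $\Gamma_n$ are. Moreover, for $t>0$ and $k\in\mathbb N$ there are $\varphi_1+\dots+\varphi_k=\varphi$ with
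\begin{equation}\label{divide}
\Gamma(t,\varphi)\ge\sum_{i=1}^k\Gamma(t/k,\varphi_i).
\end{equation}
To see this, take nearly minimal lists of orders along a recovery sequence. Divide them into $k$ groups of almost equal length, and let the group volumes converge along a subsequence.

For $v\in[0,\infty)^2$ and $r>0$ with $r\varphi\le\Phi_0$, subadditivity gives
\[
\Gamma(rv)\le\liminf_{h\downarrow0}\Gamma([r/h]hv)\le r\liminf_{h\downarrow0}\Gamma(hv)/h.
\]
Hence the limit
\[
\Gamma^\circ(v)=\lim_{h\downarrow0}\Gamma(hv)/h=\sup_{r>0,\ r\varphi<\Phi_0}\Gamma(rv)/r
\]
exists and dominates $\Gamma$. It is lower semicontinuous, positively homogeneous and subadditive, hence convex. Put $g=\Gamma^\circ(1,\cdot)$ and $G=\Gamma(0,\cdot)$. As $\zeta\to\infty$,
\[
g(\zeta)/\zeta=\Gamma^\circ(1/\zeta,1)\uparrow\Gamma^\circ(0,1)=\lim_{\psi\downarrow0}G(\psi)/\psi.
\]
So the pair is admissible. Also $\Gamma(t,\varphi)\le G(\psi)+\Gamma^\circ(t,\varphi-\psi)$, which gives $\Gamma\le\Gamma_{g,G}$.

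For the converse fix $K>0$, put $h=t/k$, and use (\ref{divide}). Call $i$ fast if $\varphi_i>Kh$, and let $\psi_k$ be the total volume of the fast indices. Their total duration is at most $\varphi/K$, so they contribute at least $\Gamma(\varphi/K,\psi_k)$.

Let $a\zeta-c$ be an affine minorant of $g$ with $a,c\ge0$. The functions $\zeta\mapsto\Gamma(h,h\zeta)/h$ are monotone and tend to $g$. They are therefore at least $a\zeta-c-o(1)$, uniformly on $[0,K]$. So the remaining indices contribute at least $a(\varphi-\psi_k)-ct-o(1)$.

Let $\psi_k\to\psi^K$ along a subsequence, and take the supremum over the minorants. This gives
\[
\Gamma(t,\varphi)\ge\Gamma(\varphi/K,\psi^K)+t\,g\big((\varphi-\psi^K)/t\big).
\]
Now let $K\to\infty$ along a sequence for which $\psi^K$ converges. Lower semicontinuity yields $\Gamma\ge\Gamma_{g,G}$.
\end{proof}

\begin{lem}\label{identify}
An admissible pair is determined by the values of $\Gamma_{g,G}$ on a dense subset of $(0,1)\times(0,\Phi_0)$. It is also determined by the frozen operators of $V^{g,G}$ on $\C'$.
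\end{lem}

\begin{proof}
Write $\Gamma=\Gamma_{g,G}$. It is lower semicontinuous and monotone in each variable. For $\varphi>0$, $\Gamma(t,\varphi)$ is thus the limit of $\Gamma(t',\varphi')$ as $t'\downarrow t$ and $\varphi'\uparrow\varphi$. So the given values determine $\Gamma$ for $0<t<1$. We claim that
\[
G(\varphi)=\lim_{t\downarrow0}\Gamma(t,\varphi),\qquad g(\zeta)=\lim_{t\downarrow0}\Gamma(t,t\zeta)/t.
\]
Clearly $\Gamma(t,\varphi)\le G(\varphi)$ and $\Gamma(t,t\zeta)/t\le g(\zeta)$. Take convergent subsequences of the minimisers, rescaled by $1/t$ in the second case. The two lower limits are then at least $G(\psi)+\alpha(\varphi-\psi)$ and $\alpha x+g(\zeta-x)$, for some $\psi\in[0,\varphi]$ and $x\in[0,\zeta]$, with $\infty\cdot0=0$. The first is at least $G(\varphi)$, because subadditivity gives $G(\varphi-\psi)\le\alpha(\varphi-\psi)$. The second is at least $g(\zeta)$, because the slopes of $g$ do not exceed $\alpha$.

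Finally, let $u_k=se^{-k\varphi}\in\C'$. As $k\to\infty$,
\[
T_tu_k(0,\varphi,1)=\sup_{\psi\le\varphi}e^{-\Gamma(t,\psi)-k(\varphi-\psi)}\longrightarrow e^{-\Gamma(t,\varphi)}.\qedhere
\]
\end{proof}

\emph{Step 1.} Suppose $\Gamma_n$ epi-converges to $\Gamma$, and let $(g,G)$ be given by Lemma \ref{gamma}. We show that $V^n$ converges to $V^{g,G}$ on $\C'$.

In the frozen markets it suffices to use deterministic strategies. Regard the $(g,G)$ model as a constant sequence of markets. Both this sequence and the discrete one have the following properties.
\begin{itemize}
\item[(1)] If strategies have durations tending to $t\ge0$, volumes tending to $\psi$ and total impacts tending to $\gamma\in[0,\infty]$, then $\gamma\ge\Gamma(t,\psi)$.
\item[(2)] For each $(t,\psi)$ there are strategies with durations tending to $t$, volumes tending to $\psi$, and total impacts of upper limit at most $\Gamma(t,\psi)$.
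\end{itemize}
Let $T$ refer to either sequence and $T'$ to the other. Fix $u\in\C'$, $z\in D$ and $t,\varepsilon,\eta>0$. Take asymptotically optimal strategies for $T_tu(z)$, with volume at most $\varphi$.

Cut them where the cumulative volume crosses a multiple of $\eta$. If this happens inside an order or block, make that order or block a separate piece. The number of pieces is bounded, and each piece is a single order or block or has volume at most $\eta$. Any subsequence has a further one along which the number $k$ of pieces is constant and their durations, volumes and impacts tend to limits $t_i,\psi_i,\gamma_i$. Put $d_i=\exp(-\gamma_1-\dots-\gamma_i)$ and $d_0=1$.

In the limit, shares in piece $i$ are sold at relative prices between $d_i$ and $d_{i-1}$. For a single order or block the price is exactly $d_i$. So the proceeds have upper limit at most
\begin{equation}\label{chop}
s\sum_i\psi_id_i+s\eta\sum_i(d_{i-1}-d_i)\le s\sum_i\psi_id_i+s\eta,
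\end{equation}
and the final price tends to $sd_k$.

In the other sequence, concatenate the strategies given by (2) for the pairs $(t_i,\psi_i)$. The total duration is eventually below $t+\varepsilon$, and the final holdings have the same limit. By (1), the proceeds have lower limit at least $s\sum_i\psi_id_i$, and the final price has lower limit at least $sd_k$. Letting $\eta\to0$, we conclude that
\[
\limsup_n\big(T_tu(z)-T'_{t+\varepsilon}u(z)\big)\le0.
\]
This holds for both orderings of the two sequences. Lemma \ref{conti} and Proposition \ref{transfer} now give the convergence.

\emph{Step 2.} We prove (i)--(iii). By monotonicity, epi-convergence implies pointwise convergence at the interior continuity points of $\Gamma$. These have full measure, since each line $t+\varphi=\mathrm{const}$ contains only countably many interior discontinuities. Thus (a), (b) and (c) hold along every epi-convergent subsequence.

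Clearly (a) implies (b). Under (b) or (c), Lemma \ref{identify} shows that all epi-convergent subsequences yield the same pair. Hence (a) and (c) hold for the whole sequence. The same lemma gives uniqueness in (ii).

For the functions $g_n$ in (iii), Jensen's inequality and subadditivity give $\Gamma_n\ge\Gamma_{g,G}$. One block followed by equal orders gives $\Gamma_n(t,\varphi)\le\Gamma_{g,G}(t-2/n,\varphi)$ for $t>2/n$. So $\Gamma_n\to\Gamma_{g,G}$ a.e., which proves (iii).

\emph{Step 3.} By Proposition \ref{transfer}, $V^{g,G}_t$ has the same limit $Ju$ at $t=0$ as its frozen version. Finitely many blocks can be sold in an arbitrarily short time, which gives one inequality in (iv). For the other, apply the cutting argument to strategies whose durations tend to zero. Then $\gamma_i\ge\Gamma(0,\psi_i)=G(\psi_i)$. By (\ref{chop}), the blocks $\psi_1,\dots,\psi_k$ do at least as well, up to a loss of $s\eta$ in cash. This proves (iv). The same argument applies to any duration if $\Gamma(t,\cdot)=G$ for all $t$.

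Under the hypothesis of (v) we have $\Gamma(t,\varphi)=tg(\varphi/t)\le\alpha\varphi=\Gamma(0,\varphi)$ for $t>0$. So (1) and (2) also hold for the model without blocks. By Step 1 it is the limit of the same discrete-time markets as $V^{g,G}$, and the two value functions agree. \qed

\begin{thebibliography}{99}
\bibitem{AC} Almgren, R., Chriss, N.: Optimal execution of portfolio transactions. J. Risk 3, 5--39 (2000).
\bibitem{ATHL} Almgren, R., Thum, C., Hauptmann, E., Li, H.: Direct estimation of equity market impact. Risk 18 (2005).
\bibitem{BaLu} Bayraktar, E., Ludkovski, M.: Liquidation in limit order books with controlled intensity. Math. Finance 24 (2014).
\bibitem{BL} Bertsimas, D., Lo, A.W.: Optimal control of execution costs. J. Financial Markets 1, 1--50 (1998).
\bibitem{BKN} Blessing, J., Kupper, M., Nendel, M.: Convergence of infinitesimal generators and stability of convex monotone semigroups. arXiv:2305.18981.
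\bibitem{BB} Bouchitt\'e, G., Buttazzo, G.: New lower semicontinuity results for nonconvex functionals defined on measures. Nonlinear Anal. 15 (1990).
\bibitem{BG} Braides, A., Gelli, M.S.: Continuum limits of discrete systems without convexity hypotheses. Math. Mech. Solids 7, 41--66 (2002).
\bibitem{DM} Dal Maso, G.: An Introduction to $\Gamma$-Convergence. Birkh\"auser (1993).
\bibitem{HJLP} Hu, M., Jiang, L., Liang, G., Peng, S.: A universal robust limit theorem for nonlinear L\'evy processes under sublinear expectation. arXiv:2205.00203.
\bibitem{HP} Hu, M., Peng, S.: $G$-L\'evy processes under sublinear expectations. arXiv:0911.3533.
\bibitem{HS} Huberman, G., Stanzl, W.: Price manipulation and quasi-arbitrage. Econometrica 72 (2004).
\bibitem{IK} Ishitani, K., Kato, T.: Mathematical formulation of an optimal execution problem with uncertain market impact. arXiv:1301.6485.
\bibitem{Junca} Junca, M.: Optimal execution strategy in the presence of permanent price impact and fixed transaction cost. arXiv:1007.0199.
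\bibitem{KM} Kallsen, J., Muhle-Karbe, J.: High-resilience limits of block-shaped order books. arXiv:1409.7269.
\bibitem{Kato} Kato, T.: An optimal execution problem with market impact. Finance Stoch. 18 (2014). Numbering follows arXiv:0907.3282.
\bibitem{KatoS} Kato, T.: An optimal execution problem with S-shaped market impact functions. arXiv:1706.09224.
\bibitem{Krylov} Krylov, N.V.: Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. Electron. J. Probab. 4 (1999).
\bibitem{KuMa} Kushner, H.J., Martins, L.F.: Numerical methods for stochastic singular control problems. SIAM J. Control Optim. 29 (1991).
\bibitem{LL} Lions, P.-L., Lasry, J.-M.: Large investor trading impacts on volatility. In: Paris--Princeton Lectures on Mathematical Finance 2004. Springer (2007).
\bibitem{NN} Neufeld, A., Nutz, M.: Nonlinear L\'evy processes and their characteristics. Trans. Amer. Math. Soc. 369 (2017).
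\bibitem{Nisio} Nisio, M.: On a non-linear semi-group attached to stochastic optimal control. Publ. Res. Inst. Math. Sci. 12 (1976).
\bibitem{OW} Obizhaeva, A., Wang, J.: Optimal trading strategy and supply/demand dynamics. J. Financial Markets 16 (2013).
\end{thebibliography}

\end{document}
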